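# Stable cores of minimum-cost spanning tree games: Characterization and parameterized complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimum-cost spanning tree game (MSTG), the players are the vertices of an edge-weighted graph $G$ other than a supply vertex $s$, and a coalition pays for a cheapest tree on its members and $s$. As in the classical model, we assume that every player has an edge to $s$. We determine when the core of such a game is stable in the sense of von Neumann and Morgenstern. This was known for weights in $\{0,1\}$. For arbitrary nonnegative weights, we prove that stability of the core, largeness of the core, extendability and exactness all coincide, and we characterize them by two explicit conditions on a single minimum spanning tree. We then study recognition. The problem is coNP-complete already for three distinct weights. If $G-s$ comes from a fixed minor-closed class, it is polynomial-time solvable when the class misses some $2$-apex graph, and coNP-complete otherwise. It is solvable in $n^{O(\operatorname{tw})}$ time, and this exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Finally, it is polynomial-time solvable for Euclidean instances of fixed dimension.

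## 1 Introduction

Sharing the cost of a spanning tree is one of the oldest cost allocation problems on networks [3, 12]. We are given a graph $G$ with nonnegative edge weights $w$ and a supply vertex $s$. The players are $N=V(G)\setminus\{s\}$, and the cost $c(S)$ of a coalition $S\subseteq N$ is the weight of a minimum spanning tree of $G[S\cup\{s\}]$. Throughout the paper, every player is adjacent to $s$, possibly by a very expensive edge. Hence $c$ is finite.

An *imputation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$ and $x(v)\le c(\{v\})$ for all players $v$. Negative payments are allowed. The *core* is

$$\operatorname{core}(c)=\{x\in\mathbb R^N \mid x(N)=c(N),\ x(S)\le c(S)\ \ \forall S\subseteq N\}.$$

The core of an MSTG is never empty, but testing membership in it is coNP-complete [7]. Dvořák, Kakatelis and Knop [6] recently studied the parameterized complexity of this test, which concerns the stability of one allocation.

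We study the stability of the core as a whole, in the sense of von Neumann and Morgenstern [19]. An imputation $x$ *dominates* an imputation $y$ via a nonempty coalition $S$ if $x(v)<y(v)$ for all $v\in S$ and $x(S)\ge c(S)$. Core allocations are undominated. The core is *stable* if every imputation outside it is dominated by one inside it. In that case every unstable proposal can be defeated by a counterproposal that is itself stable, and the core is the unique von Neumann–Morgenstern solution of the game. We ask which networks have this property and how hard it is to recognize them.

**Related Work.** A large core implies extendability, and extendability implies a stable core (see Section 2 for definitions). These implications go back to Sharkey [17] and to Kikuta and Shapley; see [9]. They cannot be reversed in general. For example, Solymosi and Raghavan [18] characterized the assignment games with a stable core, and these need not be exact or have a large core. Core stability was also studied for coloring games [2]. For general games, Grabisch and Sudhölter [11] gave a finite test based on nested balanced collections.

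The closest earlier work is due to Núñez and Vidal-Puga [15]. They treat information graph games, that is, MSTGs with weights in $\{0,1\}$, and prove that the core is stable if and only if the game is submodular. Submodular MSTGs can be recognized in polynomial time for arbitrary weights, by a theorem of Koh and Sanità [14]. With three weights, however, stability no longer implies submodularity (Example 1). To our knowledge, neither a characterization nor the complexity of core stability was known for general MSTGs.

**Our contribution.** Our main result (Theorem 2) says that for every MSTG, a stable core, a large core, extendability and exactness are the same property. It holds exactly when

$$c(S)+c(S')\ge c(N)+c(S\cap S')\qquad\text{whenever } S\cup S'=N.$$

The main step is that a stable core must be large. We prove it for a wider class of games, which also contains the monotone version of MSTGs with positive weights.

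Next, we express stability in terms of the network (Theorem 3). After a simple preprocessing, it amounts to a monotonicity condition along one minimum spanning tree, together with one family of inequalities for each edge of that tree.

On the negative side, recognition is coNP-complete even if there are three distinct weights and $G-s$ is a $2$-apex graph (Theorem 4). It is also coW[1]-hard parameterized by treewidth (Theorem 5). In contrast, core membership is fixed-parameter tractable for this parameter [6].

On the positive side, only the common neighborhoods of pairs of players matter. If they have treewidth at most $\lambda$, the problem is solvable in $n^{O(\lambda)}$ time (Theorem 6). This yields a dichotomy for all minor-closed classes (Theorem 7), whose tractable side includes planar, bounded-genus and apex graphs. We also obtain a polynomial-time algorithm for Euclidean instances of fixed dimension (Theorem 8).

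**Paper Organization.** Section 2 fixes notation. Sections 3 and 4 contain the characterizations, Section 5 the hardness results, and Section 6 the algorithms. Section 7 lists open questions.

## 2 Preliminaries

**Graph Theory.** We write $V=V(G)$ and $n=|V|$. For a nonempty $B\subseteq V$, let $\operatorname{mst}(B)$ be the weight of a minimum spanning tree of $G[B]$. We put $\sigma(v)=w(sv)$ and $\sigma_{\min}(A)=\min_{a\in A}\sigma(a)$. Vectors are extended to sets by summation, and $t^+=\max\{t,0\}$. A graph is *$2$-apex* if it becomes planar after deleting at most two vertices.

We use two standard facts.

- If $\kappa_t$ is the number of components left after deleting all edges of weight greater than $t$, then a minimum spanning tree has weight $\int_0^\infty(\kappa_t-1)\,dt$. For a disconnected graph both quantities are infinite.
- If $T$ is a minimum spanning tree of a complete graph $G$, then every $G[B]$ has a minimum spanning tree containing $T[B]$; see [14, Lemma 1].

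**Cooperative Games.** Let $c\colon 2^N\to\mathbb R$ with $c(\emptyset)=0$.

- The core is *large* if for every $z\in\mathbb R^N$ with $z(S)\le c(S)$ for all $S$, there is a core allocation $x\ge z$.
- The game is *extendable* if every core allocation of every subgame extends to a core allocation of the whole game.
- The game is *exact* if for every $S$ some core allocation $x$ has $x(S)=c(S)$.

The *marginal cost* of $D\subseteq N$ is $g(D)=c(N)-c(N\setminus D)$. A vector $x$ with $x(N)=c(N)$ is in the core if and only if $x(D)\ge g(D)$ for all $D$. We include the proof of the following known implications.

**Observation 1 ([9, 17]).** *A game with a large core is extendable, and an extendable game has a stable core.*

*Proof.* Let $z$ be a core allocation of the subgame on $S$, and give the other players sufficiently negative payments. Largeness yields a core allocation $x\ge z$. Since $x(S)\le c(S)=z(S)$, it agrees with $z$ on $S$.

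Now let $y$ be an imputation outside the core, and let $S$ be minimal with $y(S)>c(S)$. Lower the payments in $S$ equally until they sum to $c(S)$. The result is in the core of the subgame on $S$, and any extension of it to the core dominates $y$. ∎

Root a minimum spanning tree of $G$ at $s$, and let $\beta(v)$ be the weight of the edge from $v$ to its parent. Then $\beta$, the *Bird allocation*, is in the core of the MSTG [3, 12].

**Problem Definition.** The input of MSTG Stable Core is a triple $(G,s,w)$, where $w$ is rational and nonnegative and $s$ is adjacent to all other vertices. The question is whether the core is stable. The structural results hold for real weights as well.

**Parameterized Complexity.** For treewidth, nice tree decompositions, W[1] and the Exponential Time Hypothesis (ETH), see [5]. Running times omit factors polynomial in the bit length of the weights.

**Preprocessing.** The following rule makes $G$ complete.

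**Reduction Rule 1.** *If $u,v$ are distinct players and the edge $uv$ is missing or heavier than $\max\{\sigma(u),\sigma(v)\}$, set $w(uv):=\max\{\sigma(u),\sigma(v)\}$.*

An instance is *reduced* if the rule does not apply.

**Lemma 1.** *Reduction Rule 1 does not change $c$. In a reduced instance, every nonempty $A\subseteq N$ satisfies*

$$c(A)=\sigma_{\min}(A)+\operatorname{mst}(A).\tag{1}$$

*In particular, a reduced instance has a minimum spanning tree in which $s$ is a leaf.*

*Proof.* Suppose that a tree containing $s$ uses a modified edge $uv$. Deleting it separates one of $u,v$ from $s$, and we can join that vertex directly to $s$ at no greater cost. So $c$ is unchanged.

In a reduced instance, if a tree uses both $su$ and $sv$ with $\sigma(u)\le\sigma(v)$, we can replace $sv$ by $uv$ at no greater cost. So one edge at $s$ suffices, which gives (1). ∎

In Sections 3 and 4, the instance is reduced and $T$ is any minimum spanning tree in which $s$ is a leaf.

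## 3 Stable cores are large

In this section we prove the main equivalence. We first show that the core of an MSTG is governed by the subtrees of one forest. We then show that, in any game with such a forest, a failure of largeness produces an imputation outside the core that the core does not dominate.

### 3.1 Frames

Let $F$ be a forest with vertex set $N$. A *piece* is a nonempty set that is connected in $F$. A *packing* is a possibly empty family of disjoint pieces. For a family $\mathcal D$ of sets and a set function $h$, we write $h(\mathcal D)=\sum_{D\in\mathcal D}h(D)$.

**Definition 1.** The forest $F$ is a *frame* of a game $c$ if the core is nonempty and the following hold.

- **(F1)** Every $D\subseteq N$ has a partition $\mathcal D$ into pieces with $g(\mathcal D)\ge g(D)$.
- **(F2)** Every partition $\mathcal D$ of $N$ into pieces, other than the partition into the components of $F$, has $g(\mathcal D)<c(N)$.

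The next lemma is a form of the observation of Granot and Huberman [13] that the core is determined by the coalitions whose complement is connected in a minimum spanning tree.

**Lemma 2.** *Let $D_1,D_2\subseteq N$ be disjoint. If some minimum spanning tree $R$ of $G$ has no edge between them, then $g(D_1\cup D_2)\le g(D_1)+g(D_2)$.*

*Proof.* Let $V_i=V\setminus D_i$, and let $R'$ be a minimum spanning tree of $G[V_1\cap V_2]$. For $B\subseteq V$, let $E_t(B)$ consist of the edges of $R\cup R'$ that lie inside $B$ and have weight at most $t$. Let $\kappa_t(B)$ be the number of components of $(B,E_t(B))$.

No edge of $R\cup R'$ joins $D_1$ to $D_2$. Hence $E_t(V_1)$ and $E_t(V_2)$ have union $E_t(V)$ and intersection $E_t(V_1\cap V_2)$. Submodularity of the rank function of the graphic matroid gives

$$\kappa_t(V_1)+\kappa_t(V_2)\le\kappa_t(V)+\kappa_t(V_1\cap V_2).$$

Subtracting $2$ and integrating over $t$ yields $\operatorname{mst}(V_1)+\operatorname{mst}(V_2)\le w(R)+w(R')$, which is the claim. ∎

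**Lemma 3.** *Every MSTG has a frame $F\subseteq T-s$.*

*Proof.* Root $T$ at $s$ and let $\beta$ be its Bird allocation. Every partition $\mathcal D$ of $N$ has $g(\mathcal D)\le\beta(N)=c(N)$, with equality for $\mathcal D=\{N\}$. Among the partitions into $T$-connected sets that attain equality, choose one, $\{N_1,\dots,N_k\}$, with the most parts. Let $F$ be the union of the trees $T[N_i]$. Any other partition into pieces has more parts, so (F2) holds.

Equality forces $\beta(N_i)=g(N_i)$ for all $i$. Let $T_i$ consist of a minimum spanning tree of $G-N_i$ and the parent edges in $T$ of the vertices of $N_i$. This is a spanning tree of weight $c(N\setminus N_i)+\beta(N_i)=c(N)$, so it is minimum. The only edge of $T_i$ leaving $N_i$ joins the top vertex of $N_i$ to its parent.

To prove (F1), let $D\neq\emptyset$ and start with the partition $\{D\}$. While some part is disconnected in one of $T,T_1,\dots,T_k$, split it by Lemma 2. The sum of the marginal costs never decreases.

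Let $D'$ be a final part, and let $N_i$ contain its top vertex in $T$. Then $D'$ does not contain the parent of the top vertex of $N_i$. Since $D'$ is connected in $T_i$, it lies in $N_i$. It is also connected in $T$, so it is a piece. ∎

### 3.2 Games with a frame

We need the duality between packing and covering subtrees of a tree [1], in the following form.

**Lemma 4.** *Let $F$ be a forest on $N$, let $h$ be a real function on its pieces, and let $z\in\mathbb R^N$. Suppose that every packing $\mathcal D$ satisfies*

$$z\Big(N\setminus\bigcup\mathcal D\Big)+h(\mathcal D)\le c(N).\tag{2}$$

*Then there is $x\ge z$ with $x(N)=c(N)$ and $x(D)\ge h(D)$ for every piece $D$.*

*Proof.* Root each component of $F$. Let $\mu(v)$ be the maximum of $\sum_{D\in\mathcal D}(h(D)-z(D))$ over all packings inside the subtree rooted at $v$. Let $\xi(v)$ be $\mu(v)$ minus the sum of $\mu$ over the children of $v$. Then $\xi\ge0$.

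Consider a piece $D$ with top vertex $v$, and let $R$ be the set of vertices outside $D$ whose parent is in $D$. The piece $D$, together with optimal packings for the vertices of $R$, forms a packing. By telescoping,

$$\xi(D)=\mu(v)-\mu(R)\ge h(D)-z(D).$$

Moreover, $\xi(N)$ is the sum of $\mu$ over the roots, so $\xi(N)\le c(N)-z(N)$ by (2). Obtain $x$ from $z+\xi$ by raising one coordinate until $x(N)=c(N)$. ∎

For a game with a frame, define

$$\hat c(S)=c(N)-\max\{g(\mathcal D)\mid \mathcal D\text{ is a partition of }N\setminus S\text{ into pieces}\},$$

and let $P=\{z\in\mathbb R^N\mid z(S)\le\hat c(S)\text{ for all }S\}$. By (F1) we have $\hat c\le c$. Every core allocation lies in $P$, and consequently $\hat c(\emptyset)=0$.

By (F1) again, the inequalities $x(D)\ge g(D)$ for pieces imply them for all sets. So Lemma 4 with $h=g$ gives

$$P=\{z\mid z\le x\text{ for some }x\in\operatorname{core}(c)\}.\tag{3}$$

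In particular, the core is large if $\hat c=c$.

**Theorem 1.** *If a game has a frame and its core is stable, then its core is large.*

*Proof.* Suppose that the core is not large. By (3), some vector outside $P$ satisfies all inequalities $z(S)\le c(S)$. The polyhedron $P$ is full-dimensional, so this vector violates a facet-defining inequality $z(A)\le\hat c(A)$. It follows that $\hat c(A)<c(A)$, and thus $\emptyset\ne A\ne N$.

Take $z$ in the relative interior of this facet. Distinct nonempty sets have nonparallel incidence vectors, so

$$z(A)=\hat c(A),\qquad z(S)<\hat c(S)\quad\text{for all }S\notin\{\emptyset,A\}.\tag{4}$$

*Claim 1. The set $A$ lies in one component of the frame.*

Let $N_1,\dots,N_k$ be the components. By (F1), (F2) and nonemptiness of the core, $\sum_i g(N_i)=c(N)$, and no partition $\mathcal D$ of $N_i$ into pieces has $g(\mathcal D)>g(N_i)$. The maximum defining $\hat c$ splits over the components. Hence $\hat c(A)=\sum_i\hat c(A\cap N_i)$. If $A$ met two components, (4) would give $z(A)<\hat c(A)$. This proves the claim; say $A\subseteq N_1$.

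*Claim 2. There is a core allocation $x$ with $x(A)=\hat c(A)$ such that every coalition $S$ that meets $A$ and has $x(S)=c(S)$ strictly contains $A$.*

Call a piece *marked* if it meets $A$ and differs from $N_1$. Let $h(D)=g(D)+\delta$ for marked pieces, and $h(D)=g(D)$ for the others. For $\delta=0$, inequality (2) holds because $z\in P$.

It is strict for every packing with a marked piece. Indeed, the set left uncovered by such a packing is not $A$. If this set is nonempty, we apply (4). If it is empty, we apply (F2), since a marked piece is not a component. Hence (2) also holds for some $\delta>0$.

Lemma 4 now gives a core allocation $x\ge z$ with $x(D)>g(D)$ for all marked pieces $D$. As $x\in P$, we have $x(A)=\hat c(A)$.

Let $S$ meet $A$ and satisfy $x(S)=c(S)$, that is, $x(N\setminus S)=g(N\setminus S)$. Partition $N\setminus S$ as in (F1). Every part $D$ must have $x(D)=g(D)$, so no part is marked. No part equals $N_1$ either, because $S$ meets $N_1$. Thus no part meets $A$, and $A\subseteq S$. Finally $S\ne A$, because $x(A)<c(A)$. This proves the claim.

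Choose $a\in A$ and $b\in N\setminus A$. Let $\varepsilon>0$ be smaller than every positive value of $c(S)-x(S)$. Obtain $y$ from $x$ by adding $\varepsilon$ at $a$ and subtracting $\varepsilon$ at $b$. Claim 2 gives $x(a)<c(\{a\})$, so $y$ is an imputation. It is not in the core, since $y(A)>\hat c(A)$.

Suppose that a core allocation $x'$ dominates $y$ via $S$. Then $c(S)\le x'(S)<y(S)$. By the choice of $\varepsilon$, we get $x(S)=c(S)$, $a\in S$ and $b\notin S$. By Claim 2, $S\supsetneq A$. On the nonempty set $S\setminus A$ we have $x'<y=x$. Therefore

$$x'(A)=x'(S)-x'(S\setminus A)>c(S)-x(S\setminus A)=x(A)=\hat c(A).$$

This contradicts $x'\in P$. So the core is not stable. ∎

### 3.3 The equivalence

**Theorem 2.** *For every MSTG, the following are equivalent.*

1. *The core is stable.*
2. *The core is large.*
3. *The game is extendable.*
4. *The game is exact.*
5. *$c(S)+c(S')\ge c(N)+c(S\cap S')$ whenever $S\cup S'=N$.*
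6. *For every edge $uv$ of $T-s$, the vertex sets $X,Y$ of the two components of $(T-s)-uv$ satisfy*

$$c(A\cup X)+c(A\cup Y)\ge c(N)+c(A)\qquad\text{for all }A\subseteq N.\tag{5}$$

*Proof.* Statements 1, 2 and 3 are equivalent by Observation 1, Lemma 3 and Theorem 1.

$3\Rightarrow4$: Every subgame is an MSTG, so it has a core allocation, which we extend.

$4\Rightarrow5$: Take a core allocation $x$ with $x(S\cap S')=c(S\cap S')$. Then $c(S)+c(S')\ge x(S)+x(S')=c(N)+c(S\cap S')$.

$5\Rightarrow6$: Take $S=A\cup X$ and $S'=A\cup Y$.

$6\Rightarrow2$: With $D=N\setminus A$, inequality (5) reads $g(D)\ge g(D\cap X)+g(D\cap Y)$. Take the frame from Lemma 3. For a packing with at least two pieces, some edge of $T-s$ lies inside none of them and has at least one of them on each side. Induction on the number of pieces therefore gives $g(\bigcup\mathcal D)\ge g(\mathcal D)$ for every packing $\mathcal D$. Hence $\hat c=c$, and the core is large by (3). ∎

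Theorem 1 also applies to the *monotone* MSTG [12], where a coalition may route through other players. Its cost function is $\bar c(S)=\min_{S'\supseteq S}c(S')$.

**Corollary 1.** *In a monotone MSTG with positive weights, the core is stable if and only if it is large.*

*Proof.* It suffices to show that the forest from Lemma 3 is a frame of $\bar c$. The marginal costs are $\bar g(D)=\max_{D'\subseteq D}g(D')\ge0$. Since $\beta$ is positive, $\bar g(D)\le\beta(D)$, with equality only if $g(D)=\beta(D)$. So $\beta$ is in the core of $\bar c$, and (F2) carries over. For (F1), partition the maximizing set $D'$ as before, and split $D\setminus D'$ into singletons. ∎

## 4 Combinatorial characterization

In this section we rewrite (5) in terms of edge weights. Fix an edge $uv$ of $T-s$, and let $X\ni u$ and $Y\ni v$ be as in Theorem 2. For $a\in V$, let $p(a)$ be the least weight of an edge from $a$ to a *player* in the other component of $T-uv$.

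Since $T$ is minimum, $p(a)\ge w(uv)$ for all $a$, and $p(u)=p(v)=w(uv)$. The neighbor of $s$ in $T$ minimizes $\sigma$, so $p(s)=\max\{\sigma_{\min}(X),\sigma_{\min}(Y)\}$.

**Lemma 5.** *The edge $uv$ satisfies (5) if and only if*

$$w(uv)+\operatorname{mst}(B)\le p(B)\qquad\text{for all nonempty }B\subseteq V.\tag{6}$$

*Proof.* The case $A=\emptyset$ of (5) and the case $B=\{s\}$ of (6) always hold. For nonempty $A\subseteq N$, put

$$\psi(A)=w(uv)+\operatorname{mst}(A)+(\sigma_{\min}(A)-p(s))^+.$$

By (1), the cases $B=A$ and $B=A\cup\{s\}$ of (6) together say that $\psi(A)\le p(A)$.

Let $\varphi(A)$ be the minimum of $w(\Phi)+p(A')$, where $\Phi$ is a forest on $A$ with no edge between $X$ and $Y$, and $A'$ contains exactly one vertex of each component of $\Phi$. Some minimum spanning tree of $G[A\cup X]$ contains $T[X]$. The rest of it is a forest on $A\cap Y$, each component of which is attached to $X$ by one edge. The same holds with $X$ and $Y$ exchanged. Since $\operatorname{mst}(N)=\operatorname{mst}(X)+\operatorname{mst}(Y)+w(uv)$, we get

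$$\operatorname{mst}(A\cup X)+\operatorname{mst}(A\cup Y)-\operatorname{mst}(N)=\varphi(A)-w(uv).$$

We also have

$$\sigma_{\min}(A\cup X)+\sigma_{\min}(A\cup Y)-\sigma_{\min}(N)=\min\{\sigma_{\min}(A),p(s)\}.$$

By (1), inequality (5) therefore says that $\psi(A)\le\varphi(A)$.

The edgeless forest shows $\varphi(A)\le p(A)$, so (5) implies (6). Conversely, assume (6) and let $(\Phi,A')$ attain $\varphi(A)$. Then $\operatorname{mst}(A)\le w(\Phi)+\operatorname{mst}(A')$ and $\sigma_{\min}(A)\le\sigma_{\min}(A')$. Hence

$$\psi(A)\le w(\Phi)+\psi(A')\le w(\Phi)+p(A')=\varphi(A).\qquad∎$$

**Theorem 3.** *Let $(G,s,w)$ be reduced, and let $T$ be a minimum spanning tree in which $s$ is a leaf. The core is stable if and only if every ordered pair $(u,v)$ of players adjacent in $T$ satisfies the following two conditions.*

- **(C1)** *$w(au)\le w(av)$ for every vertex $a\neq u$ in the component of $T-uv$ that contains $u$.*
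- **(C2)** *For every nonempty $B\subseteq V\setminus\{u,v\}$,*

$$w(uv)+\operatorname{mst}(B)\le\sum_{b\in B}\max\{w(bu),w(bv)\}.$$

*Proof.* By Theorem 2 and Lemma 5, the core is stable if and only if (6) holds for all edges of $T-s$.

$\Rightarrow$: Let $a\ne u$ lie on the side of $u$. Inequality (6) for $B=\{a,u\}$ gives $w(au)\le p(a)$, and $p(a)\le w(av)$ by definition. This is (C1). Condition (C2) follows from (6), because $p(b)\le\max\{w(bu),w(bv)\}$ for $b\notin\{u,v\}$.

$\Leftarrow$: Let $a\ne u$ lie on the side of $u$, and let $b\in Y$. Applying (C1) to the edges on the path from $u$ to $b$ gives $w(au)\le w(av)\le w(ab)$. By symmetry, $p(a)=\max\{w(au),w(av)\}$ for all $a\notin\{u,v\}$. So (C2) is (6) for sets avoiding $u$ and $v$.

If $u\in B$, the star centered at $u$ gives $\operatorname{mst}(B)\le p(B\setminus\{u\})=p(B)-w(uv)$. The case $v\in B$ is symmetric. ∎

## 5 Hardness results

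A violation of (C1) or (C2) can be verified in polynomial time, so MSTG Stable Core is in coNP. In this section we derive two hardness results from one construction.

Let $Q$ be a graph with nonnegative *values* $\omega$ on its edges and nonnegative *prizes* $\pi$ on its vertices. Let $f(B)$ be the maximum total value of a forest in $Q[B]$. Take numbers $K$ and $M$ with

$$\max_b\pi(b)\le K\le M,\qquad \pi(b)+\sum_{bb'\in E(Q)}\omega(bb')\le M\quad\text{for all }b\in V(Q).$$

Obtain $G$ from $Q$ by adding two players $u,v$ and the supply $s$, each adjacent to all other vertices. All edges at $s$ have weight $M$. For $b\in V(Q)$ and $bb'\in E(Q)$, set

$$w(ub)=0,\qquad w(uv)=M-K,\qquad w(vb)=M-\pi(b),\qquad w(bb')=M-\omega(bb').$$

**Lemma 6.** *The core of this game is stable if and only if $\pi(B)-f(B)\le K$ for all $B\subseteq V(Q)$.*

*Proof.* Reduction Rule 1 gives weight $M$ to the non-edges of $Q$ and changes nothing else. The spanning star centered at $u$ is a minimum spanning tree, and it satisfies (C1).

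In (C2) we may assume $s\notin B$. Indeed, $B=\{s\}$ satisfies it, and adding $s$ to a nonempty set adds $M$ to both sides.

For an edge $ub$ with $b\in V(Q)$, the left side of (C2) is at most $(|B|-1)M$. The right side is at least $\sum_{b'\in B}w(b'b)\ge|B|M-M$. So (C2) holds.

For the edge $uv$, condition (C2) reads

$$M-K+(|B|-1)M-f(B)\le|B|M-\pi(B),$$

which is $\pi(B)-f(B)\le K$. ∎

### 5.1 coNP-hardness for three weights and 2-apex graphs

**Theorem 4.** *MSTG Stable Core is coNP-complete, even if there are only three distinct weights and $G-s$ is a $2$-apex graph.*

*Proof.* Given a planar graph $Q$ of maximum degree $3$ and an integer $k\ge4$, it is NP-complete to decide whether $Q$ has an independent set of size greater than $k$ [8]. Apply the construction with $\pi\equiv1$, $\omega\equiv1$ and $K=M=k$. The weights are $0$, $k-1$ and $k$, and $G-\{s,u,v\}=Q$ is planar.

Here $\pi(B)-f(B)$ is the number of components of $Q[B]$. Its maximum over $B$ is the independence number of $Q$, so Lemma 6 completes the proof. ∎

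**Example 1.** Take $k=4$ and let $Q$ be the path $a,b,a'$. The core is stable by Lemma 6. The game is not submodular, because

$$c(\{a,a',b\})+c(\{a,a',v\})=10+10<8+13=c(\{a,a'\})+c(\{a,a',b,v\}).$$

### 5.2 Lower bound for treewidth

**Theorem 5.** *MSTG Stable Core is coW[1]-hard parameterized by the treewidth $\operatorname{tw}$ of $G$. Unless ETH fails, it cannot be solved in $\gamma(\operatorname{tw})\cdot n^{o(\operatorname{tw})}$ time for any computable function $\gamma$.*

*Proof.* We reduce from Multicolored Clique with $k\ge3$ classes. This problem is W[1]-hard and, under ETH, has no $\gamma(k)\cdot n^{o(k)}$ algorithm [5]. Identify each class with $\{1,\dots,\ell\}$. We may assume that all edges join distinct classes and that every two classes are joined by some edge. Let $m$ be the number of edges, and put $\Lambda=k(\ell+1)+1$.

For each pair of classes $i<j$, with edges $e_1,\dots,e_d$ between them, we use a standard selection gadget for independent sets. Take triangles $\{l_t,o_t,r_t\}$ for $1\le t\le d$, add the edges $r_tl_{t+1}$, and delete $l_1$ and $r_d$. We call the result a *chain* and the vertices $o_t$ *options*.

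An independent set in the chain has at most $d$ vertices. One of size $d$ contains an option, since otherwise it would have to contain $r_1,r_2,\dots$ in turn. Conversely, for every $t$, the set $\{r_1,\dots,r_{t-1},o_t,l_{t+1},\dots,l_d\}$ is independent.

The graph $Q$ consists of all chains and $2k+1$ *special* vertices $\rho,y_1,y_1',\dots,y_k,y_k'$, with the following edges, values and prizes.

- Edges inside chains have value $\Lambda+\ell$.
- If $e_t$ joins vertex $a$ of class $i$ to vertex $b$ of class $j$, then $o_t$ is adjacent to $\rho,y_i,y_i',y_j,y_j'$. These edges have values $\ell,\ a,\ \ell+1-a,\ b,\ \ell+1-b$, respectively.
- Options have prize $\Lambda+\ell$, and the other chain vertices have prize $\Lambda$.
- The prize of a special vertex is the total value of its incident edges.

Let $\Pi$ be the total prize of the special vertices. Put $K=\Pi+\Lambda(m-1)$, which is at least every prize, and take the least admissible $M$.

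Adding a special vertex to $B$ does not decrease $\pi(B)-f(B)$. Neither does deleting one end of a chain edge that lies inside $B$, since $f$ drops by at least $\Lambda+\ell$. So we may assume that $B$ consists of all special vertices and an independent set $I$ of chain vertices.

A maximum forest in $Q[B]$ then joins every option in $I$ to $\rho$, and attaches each $y_i$ and $y_i'$ by its most valuable available edge, if there is one. Let $\eta_i$ be the total value of the edges attaching $y_i$ and $y_i'$. Then

$$\pi(B)-f(B)=\Pi+\Lambda|I|-\sum_{i=1}^k\eta_i.$$

This exceeds $K$ if and only if $|I|=m$ and $\sum_i\eta_i\le k(\ell+1)$.

If $|I|=m$, then $I$ selects an edge between every two classes. Hence $\eta_i\ge\ell+1$, with equality exactly when all selected edges at class $i$ use the same vertex of that class. By Lemma 6, the core is not stable if and only if there is a multicolored clique.

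All weights are polynomially bounded integers. Deleting $s,u,v$ and the special vertices leaves the chains, so $\operatorname{tw}(G)\le2k+6$. ∎

## 6 Parameterization by the treewidth of common neighborhoods

Condition (C1) can be checked directly. In this section we show that a minimal violation of (C2) lies, up to one vertex, in the common neighborhood of $u$ and $v$. We then search for it by dynamic programming.

From now on, $G$ denotes the input graph, while $w$ and $\operatorname{mst}$ refer to the reduced instance. Let $\lambda$ be the least positive integer such that, for every two players, their common neighbors in $G-s$ induce a graph of treewidth at most $\lambda$. Clearly $\lambda\le\operatorname{tw}(G)$.

Fix an edge $uv$ of $T-s$, and put

$$\hat w(b)=\max\{w(bu),w(bv)\},\qquad C=\{b\in N\setminus\{u,v\}\mid\hat w(b)<\sigma(b)\}.$$

For $b\in C$, Reduction Rule 1 did not touch $bu$ or $bv$. So $C$ consists of common neighbors of $u$ and $v$ in $G$.

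**Lemma 7.** *Let $B$ be an inclusion-minimal nonempty set violating (C2). Then $w(bb')>\hat w(b)$ for all distinct $b,b'\in B$. Moreover, $B\setminus\{a\}\subseteq C$, where $a=s$ if $s\in B$, and otherwise $a$ minimizes $\sigma$ on $B$.*

*Proof.* If $w(bb')\le\hat w(b)$, then $\operatorname{mst}(B)\le\operatorname{mst}(B\setminus\{b\})+\hat w(b)$. So $B\setminus\{b\}$ also violates (C2), contrary to minimality.

Now let $b\in B\setminus\{a\}$. Since the instance is reduced, the choice of $a$ gives $w(ba)\le\sigma(b)$. Hence $\hat w(b)<\sigma(b)$. ∎

The next lemma records connectivity at all weight thresholds at once. Similar bookkeeping was used by Cardinal et al. [4] for the Stackelberg spanning tree game.

**Lemma 8.** *Let $J$ be a graph of treewidth at most $k$ with $q$ distinct nonnegative edge weights, in which $s$ is adjacent to all other vertices. Given a vertex $a$ and rational vertex prices $\theta$, the maximum of $\operatorname{mst}_J(B)-\theta(B)$ over all $B\supseteq\{a,s\}$ can be computed in $(2qk)^{O(k)}n^{O(1)}$ time.*

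*Proof.* Let $0=t_0<\dots<t_r$ list zero and the edge weights. The *level-$i$ components* of $B$ are the components of $J[B]$ after deleting the edges heavier than $t_i$. By the integral formula, $\operatorname{mst}_J(B)$ is obtained by counting $t_{i+1}-t_i$ for every $i<r$ and every level-$i$ component that avoids $s$.

In $2^{O(k)}n^{O(1)}$ time, compute a nice tree decomposition of width $O(k)$ with introduce edge nodes [5]. We keep $s$ in every bag, so that the leaf bags and the root bag are $\{s\}$.

A state at a node consists of the chosen vertices of the bag and, for each $i<r$, their partition by level-$i$ connectivity in the graph introduced so far. The vertices $a$ and $s$ must always be chosen. The table stores the maximum, over all partial choices with this state, of the contribution of the components that miss the bag minus the prices of the chosen forgotten vertices. A leaf has one state, with value zero. The transitions are as follows.

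- **Introduce vertex.** Either omit the vertex or add it as a singleton at every level.
- **Introduce edge.** If both ends are chosen, merge their blocks at every level $i$ for which $t_i$ is at least the weight of the edge.
- **Forget.** If the vertex is chosen, subtract its price, add $t_{i+1}-t_i$ for each level $i$ where it is a singleton, and remove it from the partitions.
- **Join.** For two states with the same chosen vertices, add the values and take the finest common coarsening at each level.

In each case, the new state and the change in value depend only on the child states and the current choice. So it is correct to keep the best value for each state. The answer is the value at the root minus $\theta(s)$.

The partitions in a state are nested. They can therefore be encoded by a forest on the bag whose edges are labeled by levels. This leaves $(2qk)^{O(k)}$ states per node. ∎

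**Theorem 6.** *MSTG Stable Core is solvable in $(2q\lambda)^{O(\lambda)}n^{O(1)}$ time, where $q$ is the number of distinct weights. In particular, it is solvable in $n^{O(\lambda)}$ time, and it is FPT parameterized by $\lambda+q$.*

*Proof.* Reduce the instance, compute $T$, and check (C1). Put $\sigma(s)=0$. For every edge $uv$ of $T-s$ and every $a\in V\setminus\{u,v\}$, maximize

$$w(uv)+\operatorname{mst}(B\cup\{s\})-\sigma(a)-\hat w(B)\tag{7}$$

over all $B$ with $a\in B\subseteq C\cup\{a\}$.

We have $\operatorname{mst}(B\cup\{s\})-\sigma(a)\le\operatorname{mst}(B)$. By (1), equality holds when $a$ is chosen as in Lemma 7. So (C2) fails if and only if one of the maxima is positive.

By Lemma 1, $\operatorname{mst}(B\cup\{s\})$ may be evaluated in the input graph with its original weights. Hence Lemma 8 maximizes (7), applied to $J=G[C\cup\{a,s\}]$, which has treewidth at most $\lambda+2$. ∎

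**Theorem 7.** *Let $\mathcal G$ be a minor-closed class, and restrict MSTG Stable Core to instances with $G-s\in\mathcal G$. If some $2$-apex graph is not in $\mathcal G$, the problem is polynomial-time solvable. Otherwise it is coNP-complete.*

*Proof.* The second statement follows from Theorem 4. For the first, let $H\notin\mathcal G$ be a graph that becomes a planar graph $H_0$ after deleting at most two vertices.

Let $Z$ be the set of common neighbors of two players $u,v$ in $G-s$, and suppose that $z\in Z$. After contracting $uz$, the vertices $u$ and $v$ are adjacent to each other and to all of $Z\setminus\{z\}$. Hence $G[Z\setminus\{z\}]$ has no $H_0$ minor. Graphs excluding a fixed planar minor have bounded treewidth [16]. So $\lambda$ is bounded in terms of $H$, and Theorem 6 applies. ∎

Lemma 7 also helps in geometric instances, where $G$ is complete.

**Theorem 8.** *For fixed $d$, MSTG Stable Core is polynomial-time solvable when $V$ is a set of rational points in $\mathbb R^d$ and the weights are the Euclidean distances.*

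*Proof.* Let $B$ be as in Lemma 7. For distinct $b,b'\in B\cap C$, we have

$$\|b-b'\|\ge w(bb')>\max\{\|b-u\|,\|b'-u\|\}.$$

So the directions from $u$ to the points of $B\cap C$ form pairwise angles greater than $60^\circ$. Balls of radius $1/2$ around the corresponding unit vectors are disjoint and lie in a ball of radius $3/2$. Hence $|B|\le3^d+1$, and it suffices to test (C2) on sets of at most this size. Each test compares sums of a bounded number of square roots, which can be done exactly in polynomial time. ∎

## 7 Conclusion

We characterized the minimum-cost spanning tree games with a stable core, assuming that every player has an edge to the supply. Stability coincides with largeness, extendability and exactness, and it can be read off one minimum spanning tree of the reduced instance. Recognition is coNP-complete in general, and we determined its complexity on every minor-closed class. Three questions remain open.

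1. **Does every MSTG have some von Neumann–Morgenstern stable set?** Núñez and Vidal-Puga [15] asked this for information graph games. Our results decide only whether the core is one.
2. **Is a stable core always large in minimum-cost arborescence games?** The proof of Lemma 2 uses that the network is undirected.
3. **What is the complexity of recognizing stable cores in monotone MSTGs?** For positive weights, Corollary 1 reduces this to recognizing large cores.
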